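# Clustering Then Balancing: Estimating the Background of a Spatio-Temporal Self-Exciting Process with Unknown Branching Structure and Triggering Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The clustering-then-estimation (CTE) estimator of the background intensity of a self-exciting process is known to be asymptotically normal when the clustering identifies the immigrants correctly. We construct an estimator that does not need this hypothesis. The process is subcritical and lives on a bounded convex region. Its background is a regular parametric function, bounded above and below, that need not be stationary. The triggering function is an unknown measurable function below a known envelope that decays exponentially in time; no smoothness is assumed. In this setting, if triggering is present, every clustering rule mislabels a positive fraction of the points on average. We replace the labels by signed weights under which the offspring cancel, and we prove consistency and asymptotic normality. The rate is $\sqrt T$ when triggering has a known finite temporal range, and at least $\sqrt{T/\log T}$ otherwise. At triggering functions strictly inside the class, the estimator attains the local asymptotic minimax bound, including its constant. This holds for every admissible background in the first case and for time-periodic backgrounds in the second.

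**Keywords:** spatio-temporal self-exciting point process • semiparametric efficiency • clustering algorithm • balancing weights

## 1. Introduction

Earthquakes, emergency calls, and ride requests arrive at random times and places, and one arrival often prompts others nearby. A spatio-temporal self-exciting process describes such data through a background intensity, which generates *immigrants*, and a triggering function, which generates their offspring. The background measures spontaneous activity and is often the quantity of interest. It is hard to estimate because the data do not say which points are immigrants.

### 1.1. Existing Approaches and Challenges

Zhang et al. (2024) proposed to infer the branching structure by clustering and then to fit the background to the inferred immigrants. This CTE estimator does not use a model for the triggering function. Their Theorem 1 gives consistency and asymptotic normality if the immigrants are identified correctly. Their Corollary 1 asserts the same if $o(T)$ points are mislabeled.

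Clusters overlap, however, and we show that no algorithm meets either hypothesis in the setting studied here. Maximum likelihood avoids labels, but it requires a correct parametric triggering function.

### 1.2. Contribution

We work on a bounded convex region, with a regular background and an unknown subcritical triggering function below a known exponential envelope. Our results are the following.

1. We construct an estimator that is consistent and asymptotically normal without any assumption on the accuracy of a clustering (Theorem 1). It needs neither a stationary background nor a smooth triggering function.
2. We prove that its covariance is optimal at triggering functions strictly inside the class, provided that the temporal range is finite and known or the background is periodic (Theorem 2).
3. For a periodic background with an unknown additive level and unbounded range, we identify the optimal rate as $\sqrt{T/\log T}$ (Corollary 1). The rate $\sqrt T$ available with correct labels cannot then be attained locally uniformly.

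## 2. Literature Review

We review limit theory for self-exciting processes and then the sources of our method.

### 2.1. Inference for Self-Exciting Processes

Fully parametric models are treated by Ogata (1978), Rathbun (1996), and Kwan et al. (2024). Davis and Kresin (2026) study general martingale estimating equations for parametric models with compact memory. Miscouridou and Sulem (2026) obtain nonparametric posterior rates from replicated spatio-temporal data.

The closest work is Duverger and Rousseau (2026). For stationary temporal processes with known bounded memory, they derive the semiparametric efficiency bound. They also prove a Bernstein–von Mises theorem, whose explicit sufficient conditions use Hölder smoothness of the kernels. They cover multivariate processes and general functionals, which we do not. For the background parameter, we attain the bound without smoothness, and we allow spatial coordinates, nonstationarity, and unbounded memory.

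Herrera-Marín (2026) shows that slow excitation is confounded with immigration and derives minimax rates for the branching ratio under completely monotone kernels. The same confounding causes our logarithm.

### 2.2. Clustering and Balancing

Long gaps between events have been used to estimate background activity (Hainzl et al. 2006). Our preliminary estimator combines this idea with the minimum distance method of Yatracos (1985).

Weights that balance a nuisance regressor appear in Athey et al. (2018) and Hirshberg and Wager (2021). Deshpande et al. (2018) build such weights recursively to preserve a martingale structure. Angelopoulos et al. (2025) develop the observation that bounded gradient iterates force the sum of the gradients to be small. We apply these ideas in an infinite-dimensional space of triggering functions.

## 3. Model Description and Problem Statement

Section 3.1 defines the model, and Section 3.2 explains what must replace correct labels.

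### 3.1. Spatio-Temporal Self-Exciting Process

Let $\mathcal S\subset\mathbb R^d$ be bounded, open, and convex, and let $D_T=\mathcal S\times(0,T]$. We write $z=(s,t)$ for a location and $u=(x,v)\in\mathcal U=(\mathcal S-\mathcal S)\times(0,\infty)$ for a lag. Functions of the lag vanish outside $\mathcal U$. For a point process $N$ with points $z_j$, put
$$Gf(z)=\sum_j f(z-z_j).$$
The process starts empty at time 0 and has conditional intensity
$$\lambda(z)=\mu_{\theta^*}(z)+Gg(z),\qquad z\in\mathcal S\times(0,\infty).\tag{1}$$
Here $\theta^*\in\Theta\subset\mathbb R^p$, and $0<\underline\mu\le\mu_\theta\le\bar\mu$ for all $\theta$. The function $g$ belongs to the class $\mathcal G$ of Borel functions with
$$0\le g(x,v)\le Ae^{-\kappa v},\qquad \int g\le m<1,$$
where $A$ and $\kappa>0$ are known. We distinguish two cases, each with a lag window $L$.

- **(F) Finite range.** Members of $\mathcal G$ must also vanish for $v>L$, where $L$ is a known constant.
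- **(E) Exponential tail.** There is no further restriction. We put $L_\pm=\log T/(2\kappa)\pm\sqrt{\log T}$ and use $L=L_+$.

The process has a cluster representation (Hawkes and Oakes 1974). Immigrants form a Poisson process with intensity $\mu_{\theta^*}$. A point at $y$ has Poisson children with intensity $g(\cdot-y)$ on $\mathcal S\times(0,\infty)$.

We also use the overlap $\rho(x)=|\mathcal S\cap(\mathcal S+x)|$, which is continuous and positive on $\mathcal S-\mathcal S$.

### 3.2. Problem Definition

We wish to estimate $\theta^*$ from the unlabeled points in $D_T$. Given an inferred set $\hat{\mathfrak N}_0$ of immigrants, the score equation of CTE is
$$\sum_{z_i\in\hat{\mathfrak N}_0}\frac{\dot\mu_\theta(z_i)}{\mu_\theta(z_i)}=\int_{D_T}\dot\mu_\theta\,dz,\tag{2}$$
where the dot denotes the gradient in $\theta$. Let $\mathfrak N_0^m$ be the set of mislabeled points.

**Proposition 1.** *If $g\in\mathcal G$ and $\int g>0$, then every labeling rule, even one that knows $(\theta^*,g)$, satisfies $\liminf_T\mathbb E|\mathfrak N_0^m|/T>0$. Moreover, $|\mathfrak N_0^m|/T$ does not tend to zero in probability.*

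Even $o(T)$ errors would not suffice for (2). With a constant background, omitting $T^{3/4}$ immigrants shifts the normalized estimator by order $T^{1/4}$.

The benchmark for unlabeled data is the symmetric matrix $I_{T,L}$ defined by
$$a^\top I_{T,L}\,a=\inf_\beta\ \mathbb E\int_{D_T}\frac{(a^\top\dot\mu_{\theta^*}-G\beta)^2}{\lambda}\,dz,\qquad a\in\mathbb R^p.\tag{3}$$
The infimum runs over bounded Borel $\beta$ that vanish for $v>L$. Thus $I_{T,L}$ measures the part of a change in the background that a change in $g$ cannot imitate.

## 4. Methodology

We first obtain preliminary estimates by clustering (Section 4.1). We then use them to build an estimating equation (Section 4.2).

### 4.1. Clustering for Preliminary Estimates

Put $T_0=\sqrt T$, $R=\sqrt{\log T}$, and $\epsilon=1/\log T$. For $k=0,1$, let
$$Q_k=\{(s,t)\in\mathcal S\times(R,T_0]:N(\mathcal S\times[t-R,t))=k\}.$$
If event times are clustered by single linkage with radius $R$, the events in $Q_0$ are the first points of their clusters. For $z\in Q_1$, let $u(z)$ be the lag from the single recent event to $z$.

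**Background.** Let $\Theta_T$ be an $\epsilon^2$-net of $\Theta$ with $O(\epsilon^{-2p})$ points. Let $\mathcal B$ consist of the sets $Q_0\cap\{\mu_\theta-\mu_{\theta'}>\epsilon\}$ with $\theta,\theta'\in\Theta_T$. Define
$$\tilde\theta\in\arg\min_{\theta\in\Theta_T}\ \max_{B\in\mathcal B}\frac{|N(B)-\int_B\mu_\theta|}{|B|+T_0^{3/4}}.\tag{4}$$

**Triggering function.** Partition the lags into cubes $U$ of side $\epsilon$, and put $B_U=\{z\in Q_1:u(z)\in U\}$. On $U$, let $\tilde g$ be
$$\Big(N(B_U)-\int_{B_U}\mu_{\tilde\theta}\Big)\Big/|B_U|,$$
truncated to $[0,Ae^{-\kappa v}]$. Set $\tilde g=0$ if $|B_U|=0$ or $v>\min(R,L)$.

### 4.2. Estimation Procedure

#### 4.2.1. Estimation with Balanced Weights

For a predictable weight $H$ that vanishes outside $D_T$,
$$\sum_iH(z_i)-\int H\mu_{\theta^*}\,dz=\int H\,(dN-\lambda\,dz)+\int g(u)\sum_jH(z_j+u)\,du.\tag{5}$$
The first term on the right is a martingale. The second is small for every $g$ if the *imbalance* $\sum_jH(z_j+u)$ is small. We choose $H$ accordingly.

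Set $\ell=\log^4T$, $b=\log^2T$, $r=(\log T)^{-2d}$, and $\eta=T^{-1/4}$. Let $t_i=T_0+i\ell$ and $n=\lfloor(T-T_0)/\ell\rfloor$. For $1\le i\le n$, cell $i$ is $\mathcal S\times(t_{i-1},t_i]$, and its active part is $W_i=\mathcal S\times(t_{i-1}+b,t_i]$. Write $W=\bigcup_iW_i$.

Split the lags in $\mathcal U$ with $v\le L$ into $K=\{\rho(x)\ge r\}$ and the rarely observed remainder $K'$. Define
$$X=\dot\mu_{\tilde\theta},\qquad\tilde\lambda=\mu_{\tilde\theta}+G\tilde g,\qquad\chi=1\{G1_{K'}=0\},\qquad w=\chi/\tilde\lambda.\tag{6}$$

**Algorithm 1** (Balanced Weights)

1. Draw an independent uniform permutation $\pi$ of $\{1,\dots,n\}$. Set $\beta_1=0$, a function from $K$ to $\mathbb R^p$.
2. For $k=1,\dots,n$, with $i=\pi(k)$, set
$$H=w\,(X-G\beta_k)\ \text{ on }W_i,\qquad \beta_{k+1}(u)=\beta_k(u)+\eta\sum_j(H1_{W_i})(z_j+u),\quad u\in K.$$
3. Return $H$, extended by zero outside $W$.

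The estimator $\hat\theta_T$ is the zero closest to $\tilde\theta$ of
$$S(\theta)=\sum_iH(z_i)-\int_WH\mu_\theta\,dz.\tag{7}$$
If there is no zero, we take $\hat\theta_T=\tilde\theta$. We also put $\hat J=\int_WHX^\top dz$.

The recursion has two roles. It is stochastic gradient descent for an approximation of (3), which gives efficiency. Also, the total imbalance on $K$ equals $\beta_{n+1}/\eta$ exactly, which controls the bias without a convergence rate for $\tilde g$. The random order handles nonstationarity.

#### 4.2.2. Asymptotic Statistical Results

**Assumption 1.**

1. *$\Theta$ is compact and convex, and $\theta^*$ is an interior point.*
2. *$\mu_\theta(z)$ is Borel in $z$ and twice continuously differentiable in $\theta$, with uniformly bounded derivatives.*
3. *For some $c_0>0$, all large $T$, and all $\theta,\theta'\in\Theta$, we have $\int_{D_T}(\mu_\theta-\mu_{\theta'})^2\ge c_0T|\theta-\theta'|^2$.*

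These conditions involve only the deterministic background, and no time average is required to converge. Two examples are the constant background and the cyclic background $\theta+\sin(\alpha t)$, $\theta>1$, of Zhang et al. (2024). Their exponential–Gaussian triggering function falls under (E). Their example on all of $\mathbb R^2$ is outside our setting.

**Theorem 1.** *Let Assumption 1 hold and let $g\in\mathcal G$, in case (F) or (E). Write $I=I_{T,L}$. There are $c,C>0$ such that $c(T/L)\,\mathrm{Id}\preceq I\preceq CT\,\mathrm{Id}$ for large $T$, and*
$$I^{1/2}(\hat\theta_T-\theta^*)\xrightarrow{D}\mathcal N(0,\mathrm{Id}),\qquad I^{-1/2}\hat JI^{-1/2}\xrightarrow{P}\mathrm{Id}.$$
*Both limits persist when $(\theta^*,g)$ varies with $T$ in a compact subset of $\operatorname{int}\Theta\times\mathcal G$, where $\mathcal G$ carries the $L^1$ topology. Furthermore, $\hat\theta_T-\theta^*=O_P(\sqrt{L/T})$ uniformly over all $g\in\mathcal G$ and over $\theta^*$ in compact subsets of $\operatorname{int}\Theta$.*

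The second limit yields confidence regions computable from the data. The next result shows that the covariance cannot be improved.

**Theorem 2.** *In the setting of Theorem 1, suppose that $\int g<m$ and that, for some $\delta_0>0$,*
$$\delta_0e^{-\kappa v}\le g(x,v)\le(A-\delta_0)e^{-\kappa v}$$
*on $\mathcal U$ (for $v\le L$ in case (F)). In case (E), suppose also that $\mu_{\theta^*}$ is periodic or constant in $t$.*

*For $\vartheta\in\mathbb R^p$, put $\theta_{T,\vartheta}=\theta^*+I^{-1/2}\vartheta$. There are $g_{T,\vartheta}\in\mathcal G$, tending to $g$ in $L^1$, such that every estimator $\check\theta_T$ satisfies*
$$\sup_{F\subset\mathbb R^p\text{ finite}}\ \liminf_{T\to\infty}\ \max_{\vartheta\in F}\ \mathbb E_{\theta_{T,\vartheta},\,g_{T,\vartheta}}\,\phi\big(I^{1/2}(\check\theta_T-\theta_{T,\vartheta})\big)\ge\int\phi\,d\mathcal N(0,\mathrm{Id}).$$
*Here $\phi\ge0$ is any bounded, continuous, symmetric loss with convex sublevel sets. Equality holds for $\hat\theta_T$.*

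**Corollary 1.** *Under the conditions of Theorem 2 in case (E), suppose that the first coordinate of $\dot\mu_{\theta^*}$ is identically 1. Then $(I^{-1})_{11}\asymp\log T/T$. Hence no estimator of that coordinate has error $o_P(\sqrt{\log T/T})$ uniformly near $(\theta^*,g)$.*

All proofs are in the supplements below.

## 5. Conclusion

In the model of Section 3.1, asymptotically normal inference on the background requires neither the branching structure nor a smooth triggering function. Clustering supplies a starting point, and balanced weights remove the offspring. Under the conditions of Theorem 2, the resulting covariance is optimal.

Our results are asymptotic. The tuning sequences were chosen for the proofs, and we make no claim about running time or finite-sample accuracy. Power-law tails, unbounded regions, and the exact constant in case (E) for nonperiodic backgrounds are not treated.

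## Supplements

Throughout, $T$ is large. The constants $c,C>0$ depend only on the fixed quantities in Section 3.1 and Assumption 1, unless stated otherwise. The symbol $\Lambda$ denotes a bound of the form $C(\log T)^C$ and may change from line to line. For positive definite matrices, $P\simeq Q$ means that $a^\top Pa/a^\top Qa\to1$ uniformly in $a\ne0$. Put
$$\|f\|_z^2=\int_{\mathcal S\times\mathbb R}f(z-y)^2dy,\qquad\|f\|_\rho^2=\int f^2\rho=\int_{\mathcal S}\|f\|^2_{(s,t)}\,ds.$$

### A. Cluster Estimates

Let $\mathcal C_y$ be a cluster started at $y$, independent of $N$. Write
$$\mathbb M[\,\cdot\,]=\int\mu_{\theta^*}(y)\,\mathbb E[\,\cdot\,]\,dy,\qquad\Delta f=\sum_{q\in\mathcal C_y}f(z-q).$$
The clusters form a Poisson process. The Mecke equation and the Poincaré inequality (Last and Penrose 2018, Theorems 4.1 and 18.7) state that
$$\mathbb E\sum_{\text{clusters }\mathcal C'}\Psi(\mathcal C',N)=\mathbb M[\Psi(\mathcal C_y,N+\mathcal C_y)],\qquad\operatorname{Var}\Psi(N)\le\mathbb M[(\Psi(N+\mathcal C_y)-\Psi(N))^2].$$
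Also, $\operatorname{Var}Gf(z)=\mathbb M[(\Delta f)^2]$. Childless immigrants have intensity at least $\underline\mu/e$.

Let $\mathcal C$ be a cluster started at the origin with no spatial restriction, and let $Z$ be its size. We use three facts.

- All moments of $Z$ are bounded, because $Z$ is the total progeny of a Poisson branching process with mean at most $m$.
- For a small $\kappa_0>0$, we have $\int ge^{\kappa_0v}\le(1+m)/2$. Summing over generations, the expected number of points of $\mathcal C$ at times $\ge v$ is at most $Ce^{-\kappa_0v}$.
- Put $\varphi=\sum_{k\ge1}g^{*k}$ and $\check\varphi(u)=\varphi(-u)$. Classifying pairs by their last common ancestor gives $\mathbb E\sum_{q\ne q'\in\mathcal C}f(q'-q)=\int f\psi$, where $\psi=\mathbb EZ\,(\varphi+\check\varphi+\varphi*\check\varphi)$. Hence $\|\psi\|_1+\|\psi\|_\infty\le C$.

We can realize $\mathcal C_y$ inside $(y+\mathcal C)\cap(\mathcal S\times\mathbb R)$. To bound $\mathbb M$ of an increasing functional, we may substitute this set, replace $\mu_{\theta^*}$ by $\bar\mu$, and integrate $y$ over $\mathbb R^{d+1}$. We call this *domination*. With Cauchy–Schwarz, it gives
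$$\mathbb E\lambda\le C,\qquad\mathbb M[(\Delta f)^2]\le C\|f\|_z^2,\qquad\mathbb M[(\Delta f)^2;\ \text{duration}\ge v]\le Ce^{-cv}\|f\|_z^2.\tag{8}$$
Domination also bounds the $k$th cumulant of the count in a time interval of length at most $\ell$ by $C\ell\,\mathbb EZ^k$. Every fixed moment of such a count is therefore at most $\Lambda$.

Finally, suppose that $x=\tau(s_1-s_2)$ with $s_1,s_2\in\mathcal S$ and $\tau\in[0,1]$. By convexity, $\mathcal S\cap(\mathcal S+x)$ contains $(1-\tau)\mathcal S+\tau s_1$. Thus $\rho\ge(1-\tau)^d|\mathcal S|$ on $\tau(\mathcal S-\mathcal S)$, and $|K'|\le CLr^{1/d}\to0$.

In Lemmas 1 and 2, $\tilde\theta$ and $\tilde g$ are deterministic, with $0\le\tilde g\le Ae^{-\kappa v}1\{v\le L\}$. Both lemmas also hold with $L_-$ in place of $L$.

**Lemma 1.** *Let $z=(s,t)$ with $t\ge L$. Let $h=\xi-G\beta(z)$, where $\xi\in\mathbb R$ and $\beta\in L^2$ vanishes for $v>L$.*

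(a) *$c(\xi^2/L+\|\beta\|_z^2)\le\mathbb Eh^2\le C(\xi^2+L\|\beta\|_z^2)$. The upper bound holds for all $t$.*

(b) *If $f\ge0$ and $\|f\|_\infty+\|f\|_1\le C$, then $\mathbb E[h^2Gf(z)]\le C\|f\|_1^{1/2}\,\mathbb Eh^2+C\|\beta\sqrt f\|_z^2$.*

(c) *$\mathbb E[h^2\lambda]\le C\mathbb Eh^2$ and $\mathbb E[h^2/\lambda]\asymp\mathbb Eh^2$. If $\beta$ is supported on $K$, then also $\mathbb E[h^2(1-\chi)]=o(1)\mathbb Eh^2$ and $\mathbb E[wh^2]\asymp\mathbb Eh^2$.*

**Proof.** (a) Childless immigrants give $\operatorname{Var}h\ge c\|\beta\|_z^2$, and (8) gives the matching upper bound. Moreover, $|\mathbb Eh-\xi|\le C\sqrt L\|\beta\|_z$. Both inequalities follow.

(b) By the Mecke equation,
$$\mathbb E[h^2Gf]=\mathbb M[(h-\Delta\beta)^2\Delta f]\le C\|f\|_1\mathbb Eh^2+2\mathbb M[(\Delta\beta)^2\Delta f].$$
Put $Y_y=\sum_{q\ne q'\in\mathcal C}f(z-y-(q'-q))$. By Cauchy–Schwarz and domination, the last term is at most
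$$C\int_{\mathcal S\times\mathbb R}\beta(z-y)^2\big\{f(z-y)\,\mathbb EZ^2+\mathbb E[ZY_y]\big\}\,dy.$$
Since $Y_y\le CZ^2$ and $\mathbb EY_y\le C\|f\|_1$, we have
$$\mathbb E[ZY_y]\le(\mathbb E[Z^2Y_y]\,\mathbb EY_y)^{1/2}\le C\|f\|_1^{1/2}.$$
Now apply (a).

(c) Parts (a) and (b) give $\mathbb E[h^2(\lambda+\tilde\lambda)]\le C\mathbb Eh^2$. Since $1-\chi\le G1_{K'}$ and $\beta1_{K'}=0$, part (b) gives the bound involving $1-\chi$. The lower bounds follow from
$$(\mathbb Eh^2)^2\le\mathbb E[h^2/\lambda]\,\mathbb E[h^2\lambda],\qquad(\mathbb E[\chi h^2])^2\le\mathbb E[wh^2]\,\mathbb E[h^2\tilde\lambda].$$
The remaining upper bounds follow from $\lambda,\tilde\lambda\ge\underline\mu$. ∎

Differentiating in Assumption 1(3) gives $\int_{D_T}(a^\top\dot\mu_{\theta^*})^2\ge c_0T|a|^2$. Lemma 1 then gives $I\succeq c(T/L)\mathrm{Id}$. Taking $\beta=0$ in (3) gives $I\preceq CT\,\mathrm{Id}$.

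### B. Proof of Proposition 1

Immigrants and offspring have intensities $\mu_{\theta^*}$ and $Gg$, and both depend only on the unlabeled history. The joint likelihood therefore factors over the labels. Given the data, $z_i$ is an immigrant with probability $\mu_{\theta^*}(z_i)/\lambda(z_i)$, as in Zhuang et al. (2002). Hence
$$\mathbb E|\mathfrak N_0^m|\ge\mathbb E\int_{D_T}\min(\mu_{\theta^*},Gg)\,dz.$$
The integrand is at least $c(1-e^{-G_0g})$, where $G_0$ sums over immigrants only. By the Poisson Laplace functional, its mean is at least $c\int_{D_T}g(z-y)\,dy$. Integrating over $z$ gives $c\int g\rho\,(T-v)_+\,du$, which is of order $T$.

Finally, $|\mathfrak N_0^m|/T\le N(D_T)/T$ is bounded in $L^2$. Convergence to zero in probability would therefore imply convergence in mean, a contradiction. ∎

### C. The Preliminary Estimates

**Proposition 2.** *Under Assumption 1, $\mathbb P(|\tilde\theta-\theta^*|\le C/\log T)\to1$ uniformly in $(\theta^*,g)$. Also, $\|\tilde g-g\|_1\to0$ in probability, uniformly in $\theta^*$ and in $g$ from an $L^1$-compact subset of $\mathcal G$.*

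**Proof.** Let $\omega(t)=\mathbb P(z\in Q_0)$. The number of clusters meeting $\mathcal S\times[t-R,t)$ is Poisson with mean at most $CR$, so $\omega\ge e^{-CR}$.

For each of the at most $\Lambda$ sets $B\in\mathcal B\cup\{B_U\}$, the martingale $N(B)-\int_B\lambda$ has variance at most $CT_0$. Adding a cluster changes $|B|$ by at most $CR$ times its size, so $\operatorname{Var}|B|\le CT_0R^2$. With probability tending to one, all these sets therefore satisfy
$$\Big|N(B)-\int_B\lambda\Big|\le T_0^{2/3},\qquad\big||B|-\mathbb E|B|\big|\le T_0^{2/3}.$$

*Background.* Put $g_R=g1\{v>R\}$. On $Q_0$, we have $\lambda=\mu_{\theta^*}+Gg_R$. Adding a cluster can only shrink $Q_0$, so the Mecke equation gives $\mathbb E[1_{Q_0}Gg_R]\le C\omega e^{-\kappa R}$. By Markov's inequality and a union bound, with probability tending to one,
$$\int_BGg_R\le e^{-\kappa R/2}\,\mathbb E|B|\quad\text{for all }B\in\mathcal B.$$

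On these events, the criterion in (4) is at most $\epsilon/4$ at the net point $\theta^\circ$ nearest to $\theta^*$, and hence also at $\tilde\theta$. For either set $B=Q_0\cap\{\pm(\mu_{\tilde\theta}-\mu_{\theta^\circ})>\epsilon\}$, we obtain
$$\epsilon|B|\le(\epsilon/2)(|B|+T_0^{3/4}).$$
Thus the member of $\mathcal B$ indexed by this pair has expected volume at most $2T_0^{3/4}$. Consequently, $|\mu_{\tilde\theta}-\mu_{\theta^\circ}|\le\epsilon$ on $D_{T_0}$ outside a set of volume at most $CR+4e^{CR}T_0^{3/4}=o(\epsilon^2T_0)$. Assumption 1(3) gives $|\tilde\theta-\theta^*|\le C\epsilon$.

*Triggering function.* Because of the envelope, it suffices to consider the cubes meeting a fixed compact subset of $\mathcal U$. Constants may now depend on this subset. Put $\bar\omega=\int_R^{T_0}\omega$. For $f\ge0$, the Mecke equation gives
$$\mathbb E\int_{B_U}f(u(z))\,dz\asymp\bar\omega\int_Uf.$$
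For the upper bound, all clusters except the one containing the recent event must miss the window. For the lower bound, use childless immigrants. In particular, $|B_U|\ge c\bar\omega|U|\gg T_0^{2/3}$ on the events above.

If $z\in B_U$ after a cluster is added, then $z\in Q_0\cup B_U$ beforehand. Hence $\mathbb E\int_{B_U}Gg_R\le C\bar\omega e^{-\kappa R}$.

Let $\bar g_U$ be the average of $g$ on $U$. The untruncated estimate differs from $\bar g_U$ by at most
$$o(1)+\frac C{\bar\omega|U|}\int_{B_U}\{Gg_R+|g(u(z))-\bar g_U|\}\,dz.$$
Multiply the second term by $|U|$ and sum over the cubes. The expectation of the sum is at most $\Lambda e^{-\kappa R}+C\sum_U\int_U|g-\bar g_U|$. This tends to zero uniformly on $L^1$-compact sets. Truncation does not increase the distance to $g$. ∎

### D. Independent Cells and the Limiting Weights

Regard $D_{T_0}$ as cell 0. Obtain $N^\circ$ from $N$ by deleting every point whose immigrant ancestor lies in an earlier cell. The cells of $N^\circ$ are independent. Each is a process of the form (1) started empty, so Lemma 1 applies on its active part. We write $\mathbb E^\circ$ when all quantities, including $G$ and $\lambda$, are computed within the cells of $N^\circ$.

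Outside an event of probability at most $CTe^{-cb}$, every cluster started in $D_T$ lasts less than $b/2$. When this holds, the procedure returns the same output for $N$ and $N^\circ$. The two intensities then differ on $W$ by at most $Ae^{-\kappa b/2}N(D_T)$.

Let $h=\xi-G\beta$, where $\xi$ is a bounded deterministic function, $\beta$ vanishes for $v>L$, and $\|\beta\|_2\le\Lambda$. For either process, $\int_Wh^2\le CT+\Lambda N(D_T)^2$. The moments of $N(D_T)$ grow polynomially, whereas $e^{-cb}$ decays faster than every power of $T$. We conclude:

**Transfer.** *Replacing $N$ by $N^\circ$ changes $\int_Wh^2/\lambda$ and $\int_W\chi h^2/\lambda$ by $o(1)$ in $L^1(\mathbb P)$.*

By Lemma 1 and the bound $\rho\ge r$ on $K$, the form $\mathbb E^\circ\int_Ww(G\beta)^2$ is bounded and coercive on $L^2(K)$. Hence $\mathbb E^\circ\int_Ww|X-G\beta|^2$ has a unique minimizer $\beta^*\in L^2(K)^p$. Put $h^*=X-G\beta^*$ and $H^*=wh^*$. The normal equation is
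$$\mathbb E^\circ\sum_j(H^*1_W)(z_j+u)=0\quad\text{for almost every }u\in K.\tag{9}$$
Define
$$J=\mathbb E^\circ\int_Wwh^*h^{*\top}=\mathbb E^\circ\int_WH^*X^\top,\qquad V=\mathbb E^\circ\int_WH^*H^{*\top}\lambda.$$

**Lemma 2.** *If $|\tilde\theta-\theta^*|\le C/\log T$, then $c(T/L)\mathrm{Id}\preceq J\preceq CT\,\mathrm{Id}$, $V\preceq CJ$, and $\|\beta^*\|_\infty\le\Lambda$. If also $\|\tilde g-g\|_1\to0$, then $V\simeq J\simeq I_{T,L}$.*

**Proof.** Fix a unit vector $a$, and put $h=a^\top h^*$, $\beta=a^\top\beta^*$, and $T\sigma^2=a^\top Ja$. The times not covered by $W$ have total length at most $CT/\log^2T$, so $\int_W(a^\top X)^2\ge cT$. Lemma 1 gives
$$\mathbb E^\circ\int_Wh^2\asymp T\sigma^2,\qquad\|\beta\|_\rho\le C\sigma,\qquad c/L\le\sigma^2\le C,\qquad a^\top Va\le CT\sigma^2.\tag{10}$$

*Step 1: a pointwise bound.* This step parallels the Palm equation of Duverger and Rousseau (2026). Applying the Mecke equation to (9) in each cell gives
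$$0=\mathbb M\Big[\sum_{q\in\mathcal C_y}(1_Ww^+)(q+u)\Big\{h(q+u)-\beta(u)-\sum_{q'\in\mathcal C_y\setminus\{q\}}\beta(q+u-q')\Big\}\Big].$$
Here $w^+$ is computed with the added cluster, and $h$ without it. Let $W(x)=\{z\in W:s-x\in\mathcal S\}$, whose volume is of order $T\rho(x)$.

Adding a childless immigrant at lag $u\in K$ leaves $\chi$ unchanged and raises $\tilde\lambda$ by at most $A$. The coefficient of $-\beta(u)$ is therefore at least
$$c\int_{W(x)}\mathbb E^\circ\frac{\chi}{\tilde\lambda+A}\ge c\int_{W(x)}\frac{(\mathbb E^\circ\chi)^2}{\mathbb E^\circ\tilde\lambda+A}\ge cT\rho(x).$$
By domination, Cauchy–Schwarz, and (10), the other two terms have total absolute value at most
$$C\int_{W(x)}\big(\mathbb E^\circ|h|+\|\psi\|_2\|\beta\|_z\big)\,dz\le CT\sigma\sqrt{\rho(x)}.$$
It follows that
$$\rho(x)\,\beta(u)^2\le C\sigma^2\quad\text{almost everywhere on }K.\tag{11}$$
In particular, $\beta^*$ has a version bounded by $\Lambda$, which we use from now on.

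*Step 2: replacing the weight.* Put $f=|\tilde g-g|$. Then $|\lambda-\tilde\lambda|\le C/\log T+Gf$. By (11),
$$\int_W\|\beta\sqrt f\|_z^2\,dz\le T\int\beta^2f\rho\le CT\sigma^2\|f\|_1.$$
Lemma 1(b) and (c) now give $\mathbb E^\circ\int_Wh^2(|\lambda-\tilde\lambda|+1-\chi)=o(T\sigma^2)$. Therefore
$$a^\top Va=(1+o(1))T\sigma^2,\qquad\mathbb E^\circ\int_Wh^2/\lambda=(1+o(1))T\sigma^2.\tag{12}$$

*Step 3: comparison with (3).* Lemma 1(a) and (10) give
$$\mathbb E\int_{D_T\setminus W}h^2\le CT(1+L\sigma^2)/\log^2T=o(T\sigma^2).\tag{13}$$
Exchanging $X$ and $\dot\mu_{\theta^*}$ changes the square root of the objective in (3) by at most $C\sqrt T/\log T=o(\sqrt T\sigma)$. Inserting $\beta$ in (3) and using (12), (13), and the transfer gives $a^\top I_{T,L}a\le(1+o(1))T\sigma^2$.

Conversely, let $\beta'$ be any competitor in (3) with objective at most $CT$. Lemma 1 gives $\|\beta'\|_\rho\le C$, so $\|\beta'1_K\|_2\le\Lambda$. Put $h'=a^\top X-G(\beta'1_K)$. By (9) and Cauchy–Schwarz,
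$$T\sigma^2=\mathbb E^\circ\int_Wwhh'\le(a^\top Va)^{1/2}\Big(\mathbb E^\circ\int_W\chi h'^2/\lambda\Big)^{1/2}.$$
Where $\chi=1$, we have $G(\beta'1_K)=G\beta'$. Use (12), transfer to $N$, exchange $X$ for $\dot\mu_{\theta^*}$, and take the infimum over $\beta'$. This gives $a^\top I_{T,L}a\ge(1-o(1))T\sigma^2$. ∎

### E. Proof of Theorem 1

We may work with $N^\circ$ and condition on cell 0. By Proposition 2, we may then treat $(\tilde\theta,\tilde g)$ as a deterministic sequence satisfying Lemma 2. We drop the superscript $\circ$. Let $N_i$ be the number of points in cell $i$.

*Step 1: the recursion.* Define $\Phi_i:L^2(K)\to L^2(W_i)$ by $\Phi_i\beta=G\beta$. Its norm is at most $N_i$, and its adjoint is $\Phi_i^*f(u)=\sum_j(f1_{W_i})(z_j+u)$. Put
$$\Gamma_i=\Phi_i^*w\Phi_i,\qquad\zeta_i=\Phi_i^*H^*,\qquad e_k=\beta_k-\beta^*.$$
Algorithm 1 reads
$$e_{k+1}=e_k+\eta\,(\zeta_{\pi(k)}-\Gamma_{\pi(k)}e_k).$$
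We have $\mathbb E\|\Gamma_i\|^2+\mathbb E\|\zeta_i\|^2\le\Lambda$. By Lemma 1, $\mathbb E\langle e,\Gamma_ie\rangle\ge\gamma\|e\|^2$ for every deterministic $e$ and every $i$, where $\gamma=cr$.

By (9), $\sum_i\mathbb E\zeta_i=0$. Let $\bar\zeta_k$ be the average of $\mathbb E\zeta_i$ over the $n-k+1$ unused cells. It is the mean of a sample drawn without replacement from a centered population, so $\mathbb E\|\bar\zeta_k\|^2\le\Lambda/(n-k+1)$.

Condition on the indices and data of the first $k-1$ cells visited. The next index is uniform among the unused ones, and its data are independent of $e_k$. The conditional mean of $\|e_{k+1}\|^2$ is thus at most
$$(1-2\eta\gamma+\eta^2\Lambda)\|e_k\|^2+2\eta\|e_k\|\|\bar\zeta_k\|+\eta^2\Lambda.$$
Use $2\|e_k\|\|\bar\zeta_k\|\le\gamma\|e_k\|^2/2+2\|\bar\zeta_k\|^2/\gamma$ and $\eta\Lambda\le\gamma/2$ to obtain
$$\mathbb E\|e_{k+1}\|^2\le(1-\eta\gamma)\,\mathbb E\|e_k\|^2+\eta\Lambda\Big(\frac1{n-k+1}+\eta\Big).$$
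Since $\|e_1\|\le\Lambda$, iterating gives $\mathbb E\|e_{n+1}\|^2\le\Lambda$. Summing gives $\sum_k\mathbb E\|e_k\|^2\le\Lambda(\eta^{-1}+n\eta)$.

On $W_i$ with $i=\pi(k)$, we have $H-H^*=-w\Phi_ie_k$ and $\lambda\le C(1+N_i)$. Hence
$$\mathbb E\|\beta_{n+1}\|^2\le\Lambda,\qquad\mathbb E\int_W|H-H^*|^2(1+\lambda)\le\Lambda T^{3/4}.\tag{14}$$

*Step 2: the bias.* Split the last term of (5) according to the lag.

- Lags in $K$ contribute exactly $\eta^{-1}\int_Kg\beta_{n+1}=O_P(\Lambda T^{1/4})$.
- Lags in $K'$ contribute zero, because $H$ contains the factor $\chi$.
- Lags with $v>L$ contribute zero in case (F). In case (E), (8) gives $\mathbb E[G(g1_{v>L})^2]\le Ce^{-2\kappa L}$, while $\mathbb E\int|H|^2\le CT$. Their contribution is $O_P(Te^{-\kappa L})=O_P(\sqrt Te^{-\kappa\sqrt{\log T}})$.

The total is $o_P(\sqrt{T/L})$.

*Step 3: the martingale.* The integrals $\int_{W_{\pi(k)}}(H-H^*)(dN-\lambda\,dz)$ are martingale differences in $k$. By (14), their sum has second moment at most $\Lambda T^{3/4}$. Hence
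$$J^{-1/2}S(\theta^*)=J^{-1/2}\sum_iY_i+o_P(1),\qquad Y_i=\int_{W_i}H^*(dN-\lambda\,dz).$$
The $Y_i$ are independent and centered, and their covariances sum to $V$. Moreover, $|Y_i|\le\Lambda(1+N_i)^2$, so $\sum_i\mathbb E|J^{-1/2}Y_i|^4\le\Lambda/T$. Since $V\simeq J$, Lyapunov's theorem gives $J^{-1/2}S(\theta^*)\xrightarrow{D}\mathcal N(0,\mathrm{Id})$.

*Step 4: solving the equation.* By (14) and independence of the cells,
$$\hat J-J=O_P(\Lambda T^{7/8})=o_P(T/L),\qquad\int_W|J^{-1/2}H|^2=O_P(1).$$
Consider the ball $|\theta-\theta^*|\le(\log T)^{-3/4}$. Uniformly on this ball, Cauchy–Schwarz gives
$$J^{-1/2}\int_WH(\dot\mu_\theta-X)^\top dz\,J^{-1/2}=O_P\big(\sqrt L\,(\log T)^{-3/4}\big)=o_P(1).$$
Thus $\Psi(\vartheta)=J^{-1/2}S(\theta^*+J^{-1/2}\vartheta)$ has derivative $-\mathrm{Id}+o_P(1)$ uniformly on the corresponding convex set. That set contains balls about 0 of diverging radius.

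The contraction principle, applied to $\vartheta\mapsto\vartheta+\Psi(\vartheta)$, shows that with probability tending to one $\Psi$ has exactly one zero in this set. The zero equals $\Psi(0)+o_P(1)$. Because $|\tilde\theta-\theta^*|\le C/\log T$, it gives the zero of $S$ closest to $\tilde\theta$. Hence
$$J^{1/2}(\hat\theta_T-\theta^*)=J^{-1/2}S(\theta^*)+o_P(1).$$
Since $J\simeq I$, every limit point of $I^{1/2}J^{-1/2}$ is orthogonal. Both limits in the theorem follow.

All bounds above are uniform in the parameters. Compactness in $L^1$ was needed only for $\|\tilde g-g\|_1\to0$, which gave $V\simeq J\simeq I$. Without it, $V\preceq CJ$ still gives $\Psi(0)=O_P(1)$, and Step 4 gives the uniform rate. ∎

### F. Comparing the Two Windows

In this section $\mu_{\theta^*}$ is periodic, and constants may depend on its period. The mean intensity of the process started at time $-\infty$ is periodic. By the second fact in Section A, it differs from $\mathbb E\lambda(s,t)$ by at most $Ce^{-\kappa_0t}$.

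**Lemma 3.** *In case (E) with periodic $\mu_{\theta^*}$, we have $I_{T,L_-}\simeq I_{T,L_+}$.*

**Proof.** Clearly $I_{T,L_-}\succeq I_{T,L_+}$. Fix a unit vector $a$, and put $L=L_+$, $\xi=a^\top\dot\mu_{\theta^*}$, and $T\sigma^2=a^\top I_{T,L}a$. Choose $\beta$ whose objective in (3) is at most $T\sigma^2+1$. Lemma 1 gives $\|\beta\|_\rho\le C\sigma$ and $\sigma^2\ge c/L$.

Times $t<L$ contribute at most $\Lambda$ to the objectives considered below, so we restrict to $t\ge L$. Call a process *negligible* if its integrated second moment is $o(T\sigma^2)$.

Divide $(L_--L^{3/4},L_-]$ into $\lfloor L^{1/4}\rfloor$ equal intervals. Each has length at least $\sqrt L$. On one of them, the restriction $\beta_0$ of $\beta$ satisfies $\|\beta_0\|_\rho=o(\sigma)$. Let $\beta_1$ and $\beta_2$ be the restrictions of $\beta$ to the smaller and the larger lags, respectively.

Let $P$ be the least multiple of the period exceeding $2L^{3/4}$, and let $M=\lfloor L^{1/4}/4\rfloor$. Put
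$$\beta'(x,v)=\frac1M\sum_{k=1}^M(\beta_0+\beta_2)(x,v+kP).$$
The summands have disjoint supports within $0<v\le L_-$. Hence $\|\beta'\|_\rho^2\le C\sigma^2/M$. By periodicity,
$$|\mathbb EG\beta'-\mathbb EG(\beta_0+\beta_2)|\le Ce^{-\kappa_0(t-L)}\sqrt L\,\|\beta\|_z,$$
which is negligible. Define
$$h_1=\xi-G\beta_1-\mathbb EG(\beta_0+\beta_2),\qquad Y=G\beta_2-\mathbb EG\beta_2.$$
By (8), up to negligible processes,
$$\xi-G(\beta_1+\beta')=h_1,\qquad\xi-G\beta=h_1-Y.$$
In particular, $\int\mathbb Eh_1^2\le CT\sigma^2$. The function $\beta_1+\beta'$ is admissible for $L_-$, and $h_1^2\le(h_1-Y)^2+2h_1Y$. It remains to show that $\int\mathbb E[h_1Y/\lambda]=o(T\sigma^2)$.

The Mecke equation gives
$$|\mathbb E[h_1Y/\lambda]|=\Big|\mathbb M\Big[\Big(\frac{h_1-\Delta\beta_1}{\lambda+\Delta g}-\frac{h_1}\lambda\Big)\Delta\beta_2\Big]\Big|\le C\,\mathbb M\big[(|\Delta\beta_1|+|h_1|\Delta g)\,|\Delta\beta_2|\big].$$
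Suppose that a cluster has duration less than $\sqrt L$ and $\Delta\beta_2\ne0$. Then $\Delta\beta_1=0$ and $\Delta g=\Delta(g1_{v>L/2})$. Apply Cauchy–Schwarz, using the second bound in (8) for these clusters and the third for longer ones. The display is then at most $o(1)(\|\beta\|_z+\mathbb E|h_1|)\|\beta\|_z$, whose integral is $o(T\sigma^2)$. ∎

### G. Proofs of Theorem 2 and Corollary 1

*The alternatives.* Let $L'=L$ in case (F) and $L'=L_-$ in case (E). Construct $\beta^*$, $h^*$, and $J$ with window $L'$, taking $\tilde\theta=\theta^*$ and $\tilde g=g1_{v\le L'}$. Lemmas 2 and 3 give $J\simeq I$.

Fix $\vartheta$, on which constants may now depend. Put $a=I^{-1/2}\vartheta$ and $g_{T,\vartheta}=g-a^\top\beta^*$. The perturbation is supported on $v\le L'$ and is bounded by $\Lambda T^{-1/2}=o(e^{-\kappa L'})$. Thus $g_{T,\vartheta}\in\mathcal G$ for large $T$, and $g_{T,\vartheta}\to g$ in $L^1$.

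*The likelihood ratio.* The perturbed intensity is $\lambda(1+\delta)$, where $\lambda\delta=a^\top h^*+O(|a|^2)$. For $N^\circ$, the integral $\int_W(a^\top h^*)^2/\lambda$ has mean $|\vartheta|^2+o(1)$ by (12). By independence of the cells, its variance is at most $n\Lambda|a|^4\to0$. The transfer and (13) therefore give
$$\int_{D_T}\delta^2\lambda\,dz\to|\vartheta|^2\quad\text{in }L^1(\mathbb P).$$

By the moment bounds for counts, with probability tending to one no time window of length $L'$ in $D_T$ contains more than $T^{1/4}$ points. We may therefore replace $\delta(s,t)$ by zero whenever the count in $[t-L',t)$ is larger. This preserves predictability and gives $|\delta|\le\Lambda T^{-1/4}$. Consequently, $\int\delta^2(dN-\lambda\,dz)\to0$ in $L^2$.

Rebolledo's theorem (Andersen et al. 1993, Theorem II.5.1) gives a centered normal limit for a martingale with uniformly vanishing jumps whose predictable variation converges in probability to a constant. The limiting variance is that constant. Apply it to $\int\delta\,(dN-\lambda\,dz)$ and expand the logarithm. The log-likelihood ratio is
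$$\int\log(1+\delta)\,dN-\int\delta\lambda\,dz=\vartheta^\top\mathsf Z_T-\tfrac12|\vartheta|^2+o_P(1),$$
where
$$\mathsf Z_T=I^{-1/2}\int_{D_T}\frac{h^*}\lambda\,(dN-\lambda\,dz)\xrightarrow{D}\mathcal N(0,\mathrm{Id}).$$
This is local asymptotic normality with identity information. For such a family, the Hájek–Le Cam theorem (van der Vaart and Wellner 1996, Theorem 3.11.5) gives exactly the inequality in Theorem 2.

*Attainment.* Let $I'$ be the matrix (3) at $(\theta_{T,\vartheta},g_{T,\vartheta})$. Theorem 1 applies along these parameters with normalization $I'$. Local asymptotic normality implies contiguity, so $I^{-1/2}\hat JI^{-1/2}\to\mathrm{Id}$ in probability under them as well. Hence $I'\simeq I$, and
$$I^{1/2}(\hat\theta_T-\theta_{T,\vartheta})\xrightarrow{D}\mathcal N(0,\mathrm{Id})$$
under every alternative. Equality follows. ∎

*Corollary 1.* By the remark opening Section F, there is $\nu>0$ such that $\mathbb EN(\mathcal S\times[t-L,t))=\nu L+O(1)$ uniformly for $t\ge L$. Take $\beta=1/(\nu L)$ on $v\le L$. By (8), $\mathbb E(1-G\beta)^2\le C/L$ for $t\ge L$. Times $t<L$ contribute at most $CL$ to (3). Hence $I_{11}\le CT/L$, and
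$$(I^{-1})_{11}\ge1/I_{11}\ge cL/T.$$
The reverse bound follows from $I\succeq c(T/L)\mathrm{Id}$. The last assertion is Theorem 2 with $\phi(y)=\min(|y_1|,1)$. ∎

## References

Andersen PK, Borgan Ø, Gill RD, Keiding N (1993) *Statistical Models Based on Counting Processes* (Springer, New York).

Angelopoulos AN, Jordan MI, Tibshirani RJ (2025) Gradient equilibrium in online learning: Theory and applications. arXiv:2501.08330.

Athey S, Imbens GW, Wager S (2018) Approximate residual balancing: Debiased inference of average treatment effects in high dimensions. *J. Roy. Statist. Soc. Ser. B* 80(4):597–623.

Davis L, Kresin C (2026) Optimal estimating equations for compact-memory Hawkes processes. arXiv:2606.22730.

Deshpande Y, Mackey L, Syrgkanis V, Taddy M (2018) Accurate inference for adaptive linear models. *Proc. 35th Internat. Conf. Machine Learn.* arXiv:1712.06695.

Duverger M, Rousseau J (2026) The Bernstein–von Mises theorem and efficiency for semiparametric inference in multivariate Hawkes processes. arXiv:2603.23655.

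Hainzl S, Scherbaum F, Beauval C (2006) Estimating background activity based on interevent-time distribution. *Bull. Seismol. Soc. Amer.* 96(1):313–320.

Hawkes AG, Oakes D (1974) A cluster process representation of a self-exciting process. *J. Appl. Probab.* 11(3):493–503.

Herrera-Marín M (2026) Minimax and adaptive inference for branching ratios under long memory. arXiv:2609.38267.

Hirshberg DA, Wager S (2021) Augmented minimax linear estimation. *Ann. Statist.* 49(6):3206–3227.

Kwan TKJ, Chen F, Dunsmuir W (2024) Likelihood inference of the non-stationary Hawkes process with non-exponential kernel. arXiv:2408.09710.

Last G, Penrose M (2018) *Lectures on the Poisson Process* (Cambridge University Press, Cambridge, UK).

Miscouridou X, Sulem D (2026) Posterior concentration in spatio-temporal Hawkes processes. arXiv:2601.03719.

Ogata Y (1978) The asymptotic behaviour of maximum likelihood estimators for stationary point processes. *Ann. Inst. Statist. Math.* 30:243–261.

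Rathbun SL (1996) Asymptotic properties of the maximum likelihood estimator for spatio-temporal point processes. *J. Statist. Plann. Inference* 51(1):55–74.

van der Vaart AW, Wellner JA (1996) *Weak Convergence and Empirical Processes* (Springer, New York).

Yatracos YG (1985) Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13(2):768–774.

Zhang H, Zhan D, Anderson J, Righter R, Zheng Z (2024) Clustering then estimation of spatio-temporal self-exciting processes. *INFORMS J. Comput.*, https://doi.org/10.1287/ijoc.2022.0351.

Zhuang J, Ogata Y, Vere-Jones D (2002) Stochastic declustering of space-time earthquake occurrences. *J. Amer. Statist. Assoc.* 97(458):369–380.
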